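\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nrm}[1]{\lVert #1\rVert}
\newcommand{\hq}{\hat q^{(n)}}
\newcommand{\tq}{\tilde q^{(n)}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\Var}{\operatorname{Var}}

\title{On Lower Bounds for Distribution Estimation\\ that Hold at All Large Sample Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Berend and Kontorovich determined the order of the expected total variation error of the empirical distribution on a countable set. We ask when their lower bound extends to every estimator, at one fixed distribution and all large sample sizes. The hard distribution is chosen among those whose atoms are within $50\%$ of the atoms of a given $p$. We find a necessary and sufficient condition on $p$, and we bound from both sides the rate that takes over when it fails. On $k\ge2$ symbols this rate is $n^{-1/2-1/(k-1)+o(1)}$. The critical scale involves $\log^*n$. We construct one estimator whose risk never exceeds $1+\eps$ times that of the empirical distribution, plus $n^{-2}$. If the latter risk is $\omega(n^{-1/2})$ and $O(\rho^{\log^*n}n^{-1/2})$, the ratio of the two risks has lower limit at most $1-1/\rho$. Under a regularity condition on $p$, this constant is optimal.
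\end{abstract}

\section{Introduction}

A lower bound in statistics usually concerns a single estimator, or else lets the hard distribution change with the sample size. This paper examines what remains when neither concession is made. Let $X_1,X_2,\ldots$ be independent draws from a distribution $q=(q_1,q_2,\ldots)$ on $\N$, let $\hq$ be the empirical distribution of the first $n$ of them, and put $J_n=\nrm{\hq-q}_1$. Define
\[
\alpha_n(q)=2\sum_{q_j<1/n}q_j,\qquad
\beta_n(q)=\frac1{\sqrt n}\sum_{q_j\ge1/n}\sqrt{q_j}.
\]
Our starting point is the following pair of estimates from \cite{BK}.

\begin{lemma}[Berend and Kontorovich]\label{lem:BK}
For $n\ge2$ and every distribution $q$,
\begin{equation}\label{eq:BK}
\frac{\alpha_n+\beta_n}{4}-\frac1{\sqrt n}\le \E J_n\le\alpha_n+\beta_n .
\end{equation}
If $Y\sim\operatorname{Bin}(n,\theta)$, then $\E|Y-n\theta|\le\min\{\sqrt{n\theta},2n\theta\}$, and $\E|Y-n\theta|\ge\frac12\sqrt{n\theta}$ when $1/n\le\theta\le1/2$.
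\end{lemma}

The lower bound in (\ref{eq:BK}) holds for one $q$ and all $n$, but only for one estimator. This limitation was pointed out by Cohen, Kontorovich and Wolfer \cite{CKW}, who proved minimax lower bounds in terms of a truncated version of $\sum_j\sqrt{q_j}$. Sharp minimax bounds for finite alphabets appear in \cite{HJW,KOPS}. In these results the hard distribution may depend on $n$.

A stronger notion is that of an \emph{individual} lower bound, in which one distribution is hard for infinitely many $n$; see \cite{AL} and \cite[Chapter 3]{GKKW}. Le Cam's theorem that superefficiency is confined to a null set has a similar form \cite{LeCam,vdV}, and \cite{BLZ} treats nonparametric superefficiency. Such statements allow an estimator to do much better along a subsequence that depends on the distribution. They therefore do not show that the error exceeds the stated bound at every large sample size.

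Bounds valid at all large $n$ are known in two neighboring settings. Over very large classes of densities, the expected error of any estimator can decay arbitrarily slowly \cite{Birge}, which strengthens \cite{Dev}. For infinite-dimensional Brownian motion, the Gaussian analogue of the one estimator $\hq$, almost sure lower envelopes were studied by Erickson \cite{Erickson} and Cox \cite{Cox}. Neither line of work says when the actual rate $\alpha_n+\beta_n$ binds every estimator at every large $n$.

We answer this question for a natural neighborhood of any given distribution, and find the best constant in the critical regime. It turns out that $\sqrt n\,\E J_n$ has to be unbounded, though only barely. Growth like $1.01^{\log^*n}$ can suffice, while growth like a power of $\log^*n$ never does. Here $\log^*x$ is the number of times the logarithm must be applied to $x$ to reach a value at most $1$.

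\section{Main results}

An \emph{estimator} is a sequence of distributions $\tq$, each computed from $X_1,\ldots,X_n$. Its risk is $R_n(q)=\E_q\nrm{\tq-q}_1$. Our lower bounds allow randomized estimators, and the estimators we construct are deterministic. Logarithms are natural, $C$ denotes an absolute constant that may change from line to line, and a \emph{dyadic interval} is a set $[N,2N)$ with $N\in\{2,4,8,\ldots\}$.

Fix a distribution $p$ with $p_1\ge p_2\ge\ldots$ and $p_2>0$. Its support may be finite or infinite. The true distribution will range over
\[
\Q(p)=\{q:\ |q_j-p_j|\le p_j/2\text{ for all }j\}.
\]
Put $w_{n,j}=\min\{p_j,\sqrt{p_j/n}\}$, so that $\sum_jw_{n,j}=\alpha_n(p)/2+\beta_n(p)$. In particular, all members of $\Q(p)$ have the same $\alpha_n+\beta_n$, up to an absolute factor. For $b\ge0$, define
\[
D_n(b)=\min\Big\{\sum_{j\ge2}w_{n,j}e^{-b_j}:\ b_j\ge0,\ \sum_{j\ge2}b_j=b\Big\}.
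\]
This is the reverse water-filling problem of rate distortion theory \cite[Chapter 10]{CT}. By convexity, its solution is
\begin{equation}\label{eq:water}
D_n(b)=\sum_{j\ge2}\min\{w_{n,j},t\},\qquad\text{where }t>0\text{ satisfies }\sum_{j\ge2}\log_+(w_{n,j}/t)=b .
\end{equation}
The risk of the empirical distribution corresponds to $b=0$. The rate that no estimator can beat at any large $n$ corresponds to $b\approx\log n$:

\begin{theorem}\label{thm:rate}
For every $p$ as above:
\begin{itemize}
\item[(i)] There is a probability measure $\pi$ on $\Q(p)$ such that, for every estimator and $\pi$-almost every $q$, almost surely
\[
\nrm{\tq-q}_1\ge\tfrac1{22}D_n(\log n+2\log\log n)\qquad\text{for all large }n.
\]
\item[(ii)] For $0<\eps<1$ there is an estimator, depending on $p$ and $\eps$, such that for every $q\in\Q(p)$, every dyadic interval contains an $n$ with
\[
R_n(q)\le C\eps^{-1}D_n((1-\eps)\log n).
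\]
The value of $\eps$ may vary from one dyadic interval to the next.
\end{itemize}
\end{theorem}

Observe that (i) concerns the realized error and passes to the risk by Fatou's lemma, while (ii) holds already for the risk. Evaluating (\ref{eq:water}) gives the following rates, up to factors depending on $p$.
\begin{center}
\begin{tabular}{lll}
$p$ & $\E J_n$ & best lower bound for all estimators\\ \hline
$k$ atoms & $n^{-1/2}$ & $n^{-1/2-1/(k-1)+o(1)}$\\
$p_j\asymp e^{-aj}$, $a>0$ & $n^{-1/2}$ & $n^{-1/2}\exp(-(1+o(1))\sqrt{a\log n})$\\
$p_j\asymp j^{-a}$, $a>2$ & $n^{-1/2}$ & $n^{-1/2}(\log n)^{1-a/2}$\\
$p_j\asymp j^{-2}$ & $n^{-1/2}\log n$ & $n^{-1/2}\log n$\\
$p_j\asymp j^{-a}$, $1<a<2$ & $n^{1/a-1}$ & $n^{1/a-1}$
\end{tabular}
\end{center}
The cases in which the last two columns agree can be characterized exactly:

\begin{corollary}\label{cor:iff}
The following are equivalent.
\begin{itemize}
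\item[(a)] For every estimator, some $q\in\Q(p)$ has $\liminf_nR_n(q)/(\alpha_n+\beta_n)>0$.
\item[(b)] For every estimator, some $q\in\Q(p)$ has $\liminf_n\nrm{\tq-q}_1/(\alpha_n+\beta_n)>0$ almost surely.
\item[(c)] There is a $\delta>0$ such that $\sum_{j>\delta\log n}w_{n,j}\ge\delta\sum_jw_{n,j}$ for all large $n$.
\end{itemize}
\end{corollary}

Condition (c) fails whenever $\sum_j\sqrt{p_j}<\infty$. It holds whenever $\alpha_n+\beta_n=\Omega(\sqrt{(\log n)/n})$, because $\sum_{j\le d}w_{n,j}\le\sqrt{d/n}$. Hence the arbitrarily slow rates of \cite{BK} apply to every estimator, almost surely and at all large $n$.

To see what happens between these extremes, we need sharp constants. Put
\[
\mu=\sqrt{2/\pi},\qquad V_q(x)=\sum_{q_j\ge1/x}\sqrt{q_j},
\]
so that $V_q(n)=\sqrt n\,\beta_n(q)$. On atoms of mass between $(\log n)/n$ and $\log^{-4}n$, every estimator pays as much as the empirical distribution does:

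\begin{theorem}\label{thm:sharp}
Let $p$ have infinite support. For every estimator there is a $q\in\Q(p)$ with $q_j/p_j\to1$ such that, almost surely, for every $\delta>0$ and all large $n$,
\[
\sqrt n\,\nrm{\tq-q}_1\ge(\mu-\delta)\big(V_p(n/\log n)-V_p(\log^4n)\big)-\delta .
\]
\end{theorem}

On somewhat heavier atoms, the error can be reduced to $O(n^{-1/2})$ in total at suitable sample sizes. This requires no knowledge of $p$, and it costs almost nothing at the other sample sizes:

\begin{theorem}\label{thm:est}
For every $\eps>0$ there are an estimator and a constant $C_\eps$ such that, for every distribution $q$ on $\N$:
\begin{itemize}
\item[(i)] $R_n(q)\le(1+\eps)\E_qJ_n+n^{-2}$ for all $n$.
\item[(ii)] Every dyadic interval contains an $n$ with
\[
R_n(q)\le\sum_{q_j<1/\sqrt{\log n}}\E_q|\hq_j-q_j|+\frac{C_\eps}{\sqrt n}.
\]
\end{itemize}
\end{theorem}

Together, these two theorems give the exact answer at the critical scale.

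\begin{theorem}\label{thm:star}
\begin{itemize}
\item[(i)] Suppose that $\sum_j\sqrt{q_j}=\infty$ and $\limsup_n(\sqrt n\,\E_qJ_n)^{1/\log^*n}\le\rho<\infty$. Then the estimator of Theorem \ref{thm:est} satisfies
\[
\liminf_{n\to\infty}\frac{R_n(q)}{\E_qJ_n}\le1-\frac1\rho .
\]
\item[(ii)] Suppose that, as $x\to\infty$,
\begin{equation}\label{eq:reg}
V_p(x)\to\infty,\qquad \frac{V_p(x^2)}{V_p(x)}\to1,\qquad\frac{V_p(e^x)}{V_p(x)}\to\rho\in[1,\infty].
\end{equation}
Then
\[
\min_{\text{\rm estimators}}\ \sup_{q\in\Q(p)}\ \liminf_{n\to\infty}\frac{R_n(q)}{\E_qJ_n}=1-\frac1\rho .
\]
The lower bound also holds almost surely, with $\nrm{\tq-q}_1$ in place of $R_n(q)$.
\item[(iii)] For every $\rho\in[1,\infty]$, some $p$ satisfies (\ref{eq:reg}).
\end{itemize}
\end{theorem}

\begin{remark}
The favorable sample sizes depend on $q$, so our estimators mark the limits of lower bounds and are not practical proposals. The idea behind them is that the value of $n\in[N,2N)$ can encode $\log_2N$ bits of advice about $q$. Using such advice together with the sample is a form of Wyner--Ziv coding \cite{WZ}. In Theorem \ref{thm:est} the advice is followed only if it passes a test, as in Hodges' estimator \cite{vdV}. The test is nearly free because, in high dimension, a distance is easier to estimate than a vector, as exploited in \cite{Li}. The use of shifted thresholds to stabilize the output is familiar from replicable algorithms \cite{ILPS}.
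\end{remark}

\section{Proofs}

We begin with a version of the Ziv--Zakai bound \cite{ZZ}. Throughout, $Z$ is a standard normal variable, so that $\E|Z|=\mu$.

\begin{lemma}\label{lem:ZZ}
There is a function $\eta$ with $\eta(\lambda)\to0$ as $\lambda\to\infty$ for which the following holds. Let $\theta$ be uniform on $[l,r]$, where $0<l<r$, and let $Y\sim\Poi(n\theta)$ given $\theta$. For every function $a$ and every $x>0$, with $z=x\sqrt{n/l}$,
\[
P(|a(Y)-\theta|<x)\le\frac{2x}{r-l}+\min\{z,\ P(|Z|\le z)+\eta(nl)\}.
\]
\end{lemma}

\begin{proof}
We may assume $2x<r-l$. Let $P_u$ denote the law $\Poi(nu)$, and let $\tau$ be the supremum of $|P_u(F)-P_{u+2x}(F)|$ over events $F$ and $u\ge l$. Then
\begin{align*}
(r-l)P(|a-\theta|\ge x)&\ge\int_l^{r-2x}\big[P_u(a\ge u+x)+P_{u+2x}(a\le u+x)\big]\,du\\
&\ge(r-l-2x)(1-\tau),
\end{align*}
so it suffices to bound $\tau$. The means $\lambda=nu$ and $\lambda'=n(u+2x)$ satisfy $\sqrt{\lambda'}-\sqrt\lambda\le z$. The Hellinger affinity of the two laws is $\exp(-(\sqrt{\lambda'}-\sqrt\lambda)^2/2)$, whence $\tau\le(1-e^{-z^2})^{1/2}\le z$.

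Since the likelihood ratio is monotone, we may also restrict $F$ to half-lines. As $\lambda\to\infty$, the distribution function of $2(\sqrt{\Poi(\lambda)}-\sqrt\lambda)$ converges uniformly to that of $Z$. Therefore $\tau\le\sup_vP(v<Z\le v+2z)+\eta(nl)=P(|Z|\le z)+\eta(nl)$ for a suitable $\eta$.
\end{proof}

We now define the priors. Indices are restricted to the support of $p$. Given $\eps_j\in(0,1/2]$, let $\theta_j$, $j\ge2$, be independent and uniform on $[(1-\eps_j)p_j,(1+\eps_j)p_j]$, and put $\theta_1=1-\sum_{j\ge2}\theta_j$. The event $F_0=\{|\theta_1-p_1|\le p_1/2\}$ has positive probability. Indeed, a far enough tail of $\sum_{j\ge2}|\theta_j-p_j|$ is always below $p_1/4$, and the finitely many other terms are small with positive probability. Let $\pi$ be the law of $\theta$ given $F_0$. It is carried by $\Q(p)$. With $Y_j\sim\Poi(n\theta_j)$ given $\theta_j$, and without conditioning on $F_0$, define
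\[
\gamma_j(s)=\sup_a\E\exp(-|a(Y_j)-\theta_j|/s),\qquad s>0,
\]
where the supremum is over all functions $a$.

\begin{lemma}\label{lem:prod}
Draw $q$ from $\pi$ and then the sample from $q$. There is a constant $C_\pi$ such that, for every estimator, every $n$ and all $s>0$, $x\in\R$,
\[
P(\nrm{\tq-q}_1\le x)\le C_\pi e^{x/s}\prod_{j\ge2}\gamma_j(s).
\]
\end{lemma}

\begin{proof}
The symbol counts $Y_j$ are sufficient, and $Y_1$ is determined by the others. So we may regard $\tq$ as a function of $Y=(Y_j)_{j\ge2}$ and an independent random seed. Extend this function arbitrarily to those $Y$ whose sum exceeds $n$. The density of the multinomial law of $Y$ with respect to $\bigotimes_{j\ge2}\Poi(nq_j)$ at a point $y$ is
\[
\frac{P\big(\Poi(nq_1)=n-\sum_{j\ge2}y_j\big)}{P(\Poi(n)=n)}\le\frac{C}{\sqrt{q_1}}\le\frac{C}{\sqrt{p_1}} .
\]
We may therefore make the counts Poisson at the cost of this factor. We then drop the conditioning on $F_0$, at the cost of a factor $1/P(F_0)$.

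In the resulting model the pairs $(\theta_j,Y_j)$, $j\ge2$, are independent. Conditioning on $Y$ and the seed gives, for every $d$,
\[
\E\exp\Big(-\frac1s\sum_{j=2}^d|\tq_j-\theta_j|\Big)
\le\E\prod_{j=2}^d\sup_{a\in\R}\E\big[e^{-|a-\theta_j|/s}\mid Y_j\big]=\prod_{j=2}^d\gamma_j(s).
\]
Apply Markov's inequality and let $d$ exhaust the support.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}(i)]
Take all $\eps_j=1/2$ and write $w_j=w_{n,j}$. Lemma \ref{lem:ZZ} gives
\[
P(|a(Y_j)-\theta_j|<x)\le 2x/p_j+x\sqrt{2n/p_j}\le4x/w_j .
\]
Thus $|a(Y_j)-\theta_j|$ stochastically dominates a uniform variable on $[0,w_j/4]$. Since $(1-e^{-z})/z\le(1+z/2)^{-1}$, we get $\gamma_j(s)\le(1+w_j/(8s))^{-1}$.

Given $b>0$, take $t$ from (\ref{eq:water}) and $s=t/(8e)$. The inequality $\log(1+ez)\ge\log_+z+\min\{z,1\}$, valid for $z\ge0$, yields
\[
\prod_{j\ge2}\gamma_j(s)\le\exp(-b-D_n(b)/t).
\]
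As $8e<22$, Lemma \ref{lem:prod} shows that
\[
P\big(\nrm{\tq-q}_1\le D_n(b)/22\big)\le C_\pi e^{-b}.
\]
For $b=\log n+2\log\log n$ the right-hand side is summable in $n$. The Borel--Cantelli lemma and Fubini's theorem finish the proof.
\end{proof}

The next lemma measures the value of advice about one coordinate.

\begin{lemma}\label{lem:round}
For every $w>0$ and $K\in\N$ there are maps $\phi_1,\ldots,\phi_K:\R\to\R$ with the following property. If $\theta\in\R$ and a random variable $y$ satisfies $P(|y-\theta|\ge xw)\le2e^{-x/4}$ for all $x\ge0$, then
\[
\min_i\E|\phi_i(y)-\theta|\le Cw\log(eK)/K .
\]
\end{lemma}

\begin{proof}
For $K=1$, use the identity. Otherwise put $M=16\log K$ and let $\phi_i$ round to the nearest point of the grid $2Mw(\Z+i/K)$. For some $i$, this grid contains a point $a$ with $|a-\theta|\le Mw/K\le Mw/2$. If $|y-\theta|<Mw/2$, then $\phi_i(y)=a$. In every case, $|\phi_i(y)-\theta|\le|a-\theta|+2|y-\theta|$. By Cauchy--Schwarz,
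\[
\E|\phi_i(y)-\theta|\le\frac{Mw}K+2\big(\E|y-\theta|^2\big)^{1/2}\big(2e^{-M/8}\big)^{1/2}\le\frac{(M+C)w}{K}.\qedhere
\]
\end{proof}

The definition of $D_n$ implies that $D_n(b+h)\ge e^{-h}D_n(b)$ for $h\ge0$. Also $w_{n,j}\le w_{N,j}\le\sqrt2\,w_{n,j}$ for $n\in[N,2N)$. Hence, for such $n$ and $0\le c\le1$,
\begin{equation}\label{eq:dyadic}
D_n(c\log n)\le D_N(c\log N)\le2\sqrt2\,D_n(c\log n).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:rate}(ii)]
Fix a dyadic interval $[N,2N)$ and write $w_j=w_{N,j}$. For $j\ge2$, put $y_j=\hat q^{(N)}_j$ if $Np_j\ge1$, and $y_j=p_j$ otherwise. For every $q\in\Q(p)$,
\[
P(|y_j-q_j|\ge xw_j)\le2e^{-x/4},\qquad x\ge0.
\]
This is trivial if $x\le1$ or $Np_j<1$. In the remaining case, Bernstein's inequality gives the bound $2\exp(-x^2/(3+2x/3))\le2e^{-x/4}$.

Let $(b_j)$ attain $D_N((1-\eps)\log N)$, and put $K_j=\lfloor e^{b_j/(1-\eps)}\rfloor$. Lemma \ref{lem:round} provides $K_j$ maps for coordinate $j$. Since $\prod_jK_j\le N$, we can assign to each $n\in[N,2N)$ a choice of one map per coordinate, so that every choice occurs. At sample size $n$, apply the chosen maps to the $y_j$. For each $q\in\Q(p)$, some $n$ makes the best choice in all coordinates. Its expected error, summed over $j\ge2$, is at most
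\[
C\sum_{j\ge2}w_j\frac{\log(eK_j)}{K_j}\le\frac C\eps\sum_{j\ge2}w_jK_j^{-(1-\eps)}\le\frac{2C}\eps D_N((1-\eps)\log N).
\]
Choose the first coordinate to make the total equal to $1$, and then normalize the positive part of the vector. Each of these two steps at most doubles the error. The claim follows from (\ref{eq:dyadic}).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:iff}]
Assume (c). If $\sum_jb_j=2\log n$, then at most $(\delta/2)\log n$ of the $b_j$ exceed $4/\delta$. Since $w_{n,j}$ is nonincreasing in $j$, for large $n$ we have
\[
D_n(2\log n)\ge e^{-4/\delta}\sum_{j>\delta\log n}w_{n,j}\ge\delta e^{-4/\delta}\sum_jw_{n,j}.
\]
So Theorem \ref{thm:rate}(i) gives (b). Fatou's lemma shows that (b) implies (a).

Suppose (c) fails. For each $\delta>0$, allocate at least $1/(2\delta)$ to every $j$ with $2\le j\le\delta\log n$. This shows that
\[
D_n(\tfrac12\log n)\le\big(e^{-1/(2\delta)}+\delta\big)\sum_jw_{n,j}
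\]
for infinitely many $n$. By (\ref{eq:dyadic}), the same holds, up to an absolute factor, throughout the dyadic intervals containing these $n$. The estimator of Theorem \ref{thm:rate}(ii) with $\eps=1/2$ therefore violates (a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Use the prior with $\eps_j=\frac12(\log(e/p_j))^{-1/4}$, under which $q_j/p_j\to1$. Let
\[
S_n=\{j:\ (\log n)/n\le p_j<\log^{-4}n\},\qquad s=n^{-1/2}\log^{-3/2}n,
\]
and write $w_j=\sqrt{p_j/n}$ for $j\in S_n$. Uniformly over $j\in S_n$, we have $\eps_j\to0$, $\eps_j\sqrt{np_j}\to\infty$ and $w_j/s\to0$.

Fix $\delta>0$ and choose $M$ with $\E\min\{|Z|,M\}>\mu-\delta$. By Lemma \ref{lem:ZZ},
\[
P(|a(Y_j)-\theta_j|<xw_j)\le P(|Z|\le x)+o(1),
\]
uniformly over $x\le M$, $j\in S_n$ and functions $a$. Integrating over $x$, we see that the variable $\xi=\min\{|a(Y_j)-\theta_j|,Mw_j\}/s$ has mean at least $(\E\min\{|Z|,M\}-o(1))w_j/s$. Since $0\le\xi\le Mw_j/s=o(1)$, we also have $\E e^{-\xi}\le\exp(-(1-o(1))\E\xi)$. Hence $\gamma_j(s)\le\exp(-(\mu-\delta)w_j/s)$ for large $n$ and all $j\in S_n$. Lemma \ref{lem:prod} now gives
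\[
P\Big(\nrm{\tq-q}_1\le(\mu-\delta)\sum_{j\in S_n}w_j-2s\log n\Big)\le C_\pi n^{-2}.
\]
Here $\sqrt n\sum_{j\in S_n}w_j=V_p(n/\log n)-V_p(\log^4n)$ and $\sqrt n\,s\log n\to0$. Apply Borel--Cantelli and Fubini for each rational $\delta>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:est}]
Let $K\ge6$ be an integer, to be chosen in terms of $\eps$. Let $n$ lie in the dyadic interval $[N,2N)$. We assume throughout that $N$ exceeds a sufficiently large absolute constant. For smaller sample sizes we output $\hq$ and enlarge $C_\eps$. Put
\[
h=\lceil\sqrt{\log(2N)}\rceil,\qquad m=\lfloor N/3\rfloor,\qquad\Delta=\frac{h^2}{4\sqrt N}.
\]
Let $y,y',y''$ be the empirical distributions of three disjoint subsamples of size $m$, and abbreviate $\hat q=\hq$. For a vector $x$ and a set $B$, write $x(B)=\sum_{j\in B}x_j$.

\medskip\noindent\emph{The estimator.}
A \emph{hint} consists of a threshold $s\in\{i/(10h^2):5h\le i<10h\}$ and shifts $u_1,\ldots,u_{2h}\in\{0,\ldots,h^3-1\}$. There are $5h\cdot h^{6h}\le N$ hints. Assign one to each $n\in[N,2N)$, using them all.

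Given the hint, list the elements of $H=\{j:y_j\ge s\}$ as $j_1<j_2<\ldots$; there are at most $2h$ of them. Let $a_{j_i}$ be the point of $N^{-1/2}(u_i/h+h^2\Z)$ nearest to $y_{j_i}$. This grid has spacing $4\Delta$, so $a_{j_i}>0$. Split $H$ into the nonempty blocks
\[
B=\{j:\ 2^\ell s\le y_j<2^{\ell+1}s\},\qquad\ell\ge0,
\]
and for each block write $k=|B|$ and $v=2^\ell s/n$. Call $B$ \emph{large} if $k\ge K$. A large block is \emph{accepted} if
\begin{equation}\label{eq:test}
T:=\sum_{j\in B}(y'_j-a_j)(y''_j-a_j)\le\frac{kv}{400}
\qquad\text{and}\qquad|a(B)-\hat q(B)|\le\frac{k\sqrt v}{14}.
\end{equation}
Let $U$ be the union of the accepted blocks. We obtain $\tq$ by replacing $\hat q_j$ with $a_j$ for $j\in U$ and normalizing. With $J(B)=\sum_{j\in B}|\hat q_j-q_j|$ and $d(B)=\sum_{j\in B}|a_j-q_j|$, we have
\begin{equation}\label{eq:path}
\nrm{\tq-q}_1\le J_n-J(U)+d(U)+|a(U)-\hat q(U)| .
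\end{equation}

\medskip\noindent\emph{Moment bounds.}
Let $G=\{\nrm{y-q}_\infty\le\Delta\}$. The Dvoretzky--Kiefer--Wolfowitz inequality, in the form recorded in \cite{BK}, gives $P(G^c)\le4e^{-m\Delta^2/2}\le n^{-2}/2$. So $G^c$ contributes at most $n^{-2}$ to the risk.

Condition on a value of $y$ for which $G$ holds. This fixes $a$ and the blocks. For $j\in B$ we have $nv/2\le q_j\le3nv$, and $q_j\le3/k\le1/2$ if $B$ is large. Let $g=(q_j-a_j)_{j\in B}$ and $z=\nrm{g}_2^2$. The restrictions of $y'$ and $y''$ to $B$ are independent, and their covariance matrix $\Sigma$ has norm at most $\max_{j\in B}q_j/m\le Cv$. Therefore
\begin{equation}\label{eq:T}
\E[T\mid y]=z,\qquad\Var(T\mid y)=2g^{\top}\Sigma g+\operatorname{tr}\Sigma^2\le C(vz+kv^2).
\end{equation}
For large blocks we also have
\begin{equation}\label{eq:JB}
\E[J(B)\mid y]\ge k\sqrt v/7,\qquad\Var(J(B)\mid y)\le2q(B)/n\le6kv .
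\end{equation}
For the first bound, note that $\E|X+c|\ge\frac12\E|X|$ for a centered $X$ and any constant $c$. Lemma \ref{lem:BK}, applied to the $n-m\ge2n/3$ remaining observations, then gives $\E[|\hat q_j-q_j|\mid y]\ge\frac14\sqrt{v/3}\ge\sqrt v/7$. The second bound is the Efron--Stein inequality, since replacing $X_i$ by $X_i'$ changes $J(B)$ by at most $(\mathbf 1_{\{X_i\in B\}}+\mathbf 1_{\{X'_i\in B\}})/n$.

\medskip\noindent\emph{Proof of (i).}
By (\ref{eq:test}) and (\ref{eq:path}), the error is at most $J_n+\sum_{B\text{ large}}W_B$, where
\[
W_B=\big(d(B)+k\sqrt v/14-J(B)\big)\mathbf 1_{\{B\text{ accepted}\}}.
\]
Keep $y$ fixed as above, and note that $d(B)\le\sqrt{kz}$. If $z\le kv/200$, then $d(B)+k\sqrt v/14\le k\sqrt v/7$, and (\ref{eq:JB}) gives $\E[W_B\mid y]\le\sqrt{6kv}$. If $z>kv/200$, then acceptance forces $T<z/2$. By (\ref{eq:T}) and Chebyshev's inequality, this has probability at most $Cv/z$, so
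\[
\E[W_B\mid y]\le3\sqrt{kz}\cdot Cv/z\le C\sqrt v .
\]
In both cases $\E[W_B\mid y]\le C\sqrt{kv}\le CK^{-1/2}k\sqrt v$. By Lemma \ref{lem:BK},
\[
\sum_{B\text{ large}}k\sqrt v\le\sum_{1/n\le q_j\le1/2}\sqrt{2q_j/n}\le C\,\E_qJ_n .
\]
Thus $R_n(q)\le(1+CK^{-1/2})\E_qJ_n+n^{-2}$, and (i) holds for large enough $K$.

\medskip\noindent\emph{Proof of (ii).}
We choose a hint suited to $q$. As $s$ and $\ell$ vary, the numbers $2^\ell s$ are distinct multiples of $1/(10h^2)>2\Delta$. Each $q_j$ is therefore within $\Delta$ of at most one of them, and only if $q_j>1/(4h)$. There are fewer than $4h$ such atoms and $5h$ thresholds. So some $s$ has $|q_j-2^\ell s|>\Delta$ for all $j$ and $\ell$. For this $s$, on the event $G$, the set $H$ and the blocks are those obtained with $q$ in place of $y$.

Next choose each $u_i$ so that its grid has a point within $1/(2h\sqrt N)$ of $q_{j_i}$. On $G$, this point is at distance less than $2\Delta$ from $y_{j_i}$, and so equals $a_{j_i}$. Let $n$ be a sample size that uses this hint. In bounding the error on $G$, we may treat $H$, the blocks and $a$ as nonrandom. They satisfy
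\[
d(H)\le N^{-1/2},\qquad |a_j-q_j|^2\le v/h\quad(j\in B).
\]
In particular, $z\le kv/h$ and $|a(B)-q(B)|\le k\sqrt{v/h}$. Moreover, $\Var\hat q(B)\le3kv$. By (\ref{eq:T}) and Chebyshev's inequality, a large block fails (\ref{eq:test}) with probability at most $C/k$. Since $\E J(B)\le k\sqrt{3v}$ and $\Var J(B)\le6kv$,
\[
\E\big[J(B)\mathbf 1_{\{B\text{ fails}\}}\big]\le\frac Ck\,\E J(B)+\Big(\frac Ck\Var J(B)\Big)^{1/2}\le C\sqrt v .
\]
Let $U^*$ be the union of the large blocks. On $G$, (\ref{eq:path}) bounds the error by
\[
J(\N\setminus H)+\sum_{B\text{ not large}}J(B)+2\sum_{B\text{ large}}J(B)\mathbf 1_{\{B\text{ fails}\}}+2d(H)+|\hat q(U^*)-q(U^*)| .
\]
The numbers $2^\ell s\le1$ form a geometric progression, so $\sum_B\sqrt v\le C/\sqrt n$. Hence the terms after the first have total expectation at most $CK/\sqrt n$. Finally, $j\notin H$ implies $q_j<1/h\le1/\sqrt{\log n}$. This proves (ii).
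\end{proof}

It remains to express $\E_qJ_n$ through $V_q$.

\begin{lemma}\label{lem:mean}
Suppose that $V=V_q$ satisfies $V(x)=O(x^{1/10})$. Then, uniformly over $1\le x\le\sqrt n$,
\begin{align}
\sqrt n\sum_{q_j\ge1/x}\E_q|\hq_j-q_j|&=\mu V(x)+O(1),\label{eq:head}\\
\sqrt n\,\E_qJ_n&\le\mu V(\sqrt n)+V(n^2)-V(\sqrt n)+O(1).\label{eq:all}
\end{align}
\end{lemma}

\begin{proof}
The $L^1$ Berry--Esseen theorem \cite{Goldstein} states that a standardized $\operatorname{Bin}(n,\theta)$ variable is within $C/\sqrt{n\theta(1-\theta)}$ of $Z$ in Wasserstein distance. Hence
\[
\Big|\sqrt n\,\E_q|\hq_j-q_j|-\mu\sqrt{q_j(1-q_j)}\Big|\le C/\sqrt n .
\]
The sum in (\ref{eq:head}) has at most $\sqrt n$ terms, and $0\le\sqrt{q_j}-\sqrt{q_j(1-q_j)}\le q_j$. This gives (\ref{eq:head}).

By Lemma \ref{lem:BK}, the atoms with $n^{-2}\le q_j<n^{-1/2}$ contribute at most $V(n^2)-V(\sqrt n)$ to $\sqrt n\,\E_qJ_n$. The lighter atoms contribute at most
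\[
2\sqrt n\sum_{q_j<n^{-2}}q_j\le2\sqrt n\sum_{i\ge0}(2^in^2)^{-1/2}V(2^{i+1}n^2)=o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:star}]
(i) Write $V=V_q$. By (\ref{eq:BK}), $V(n)\le4\sqrt n\,\E_qJ_n+4$. Thus
\begin{equation}\label{eq:growth}
V(x)\to\infty,\qquad\limsup_{x\to\infty}V(x)^{1/\log^*x}\le\rho,
\end{equation}
and Lemma \ref{lem:mean} applies. For large $x$, consider the numbers $N=2^{8^i}$ with $x^2\le\log N\le x^3/4$. There are $\Omega(\log x)$ of them, and the intervals $(N^{1/2},N^4]$ are disjoint subsets of $(0,e^{x^3}]$. Since $V(e^{x^3})=o(\log x)$, one of these $N$ has $V(N^4)-V(N^{1/2})\le1$.

Take $n\in[N,2N)$ from Theorem \ref{thm:est}(ii). As $x\le\sqrt{\log n}$, (\ref{eq:head}) and (\ref{eq:all}) give
\[
\sqrt n\,R_n(q)\le\sqrt n\,\E_qJ_n-\mu V(x)+O(1),\qquad\sqrt n\,\E_qJ_n\le\mu V(e^{x^3})+O(1).
\]
Consequently,
\[
\liminf_{n\to\infty}\frac{R_n(q)}{\E_qJ_n}\le1-\limsup_{x\to\infty}\frac{V(x)}{V(e^{x^3})}.
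\]
Suppose the upper limit on the right were less than $1/\rho$. Then there would be $\rho'>\rho$ and a large $x_0\ge4$ such that the sequence $x_{i+1}=e^{x_i^3}$ has $V(x_i)\ge(\rho')^iV(x_0)>0$. But $x_{i+1}^4\le e^{x_i^4}$, so $\log^*x_i\le i+O(1)$. This contradicts (\ref{eq:growth}).

(ii) The second condition in (\ref{eq:reg}) implies that $V_p(x)=O(\log x)$ and $V_p(2x)\sim V_p(x)$. Given an estimator, take $q$ from Theorem \ref{thm:sharp}. Since $q_j/p_j\to1$, we have $V_q\sim V_p$, and (\ref{eq:all}) gives $\sqrt n\,\E_qJ_n\le(\mu+o(1))V_p(n)$. By (\ref{eq:reg}),
\[
V_p(n/\log n)\sim V_p(n),\qquad V_p(\log^4n)\sim V_p(\log n)=(1/\rho+o(1))V_p(n).
\]
Theorem \ref{thm:sharp} now yields $\liminf_n\nrm{\tq-q}_1/\E_qJ_n\ge1-1/\rho$ almost surely. Fatou's lemma transfers this to $R_n(q)$.

If $\rho=\infty$, the empirical distribution attains the bound. If $\rho<\infty$, the third condition in (\ref{eq:reg}) gives $V_p(x)^{1/\log^*x}\to\rho$. Every $q\in\Q(p)$ has $\sum_j\sqrt{q_j}=\infty$ and $V_q(x)\le2V_p(2x)$. So $\sqrt n\,\E_qJ_n=O(V_p(n))$ by (\ref{eq:all}), and part (i) applies to every $q\in\Q(p)$.

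(iii) Define $A(x)=x-1$ on $[0,1]$ and $A(x)=1+A(\log x)$ for $x>1$. This function is increasing, unbounded and $1$-Lipschitz, and $A(e^x)=A(x)+1$. For large $x$,
\[
0\le A(x^2)-A(x)\le\log\log\log(x^2)-\log\log\log x\to0 .
\]
Let $f=A\rho^A$ if $\rho<\infty$, and $f(x)=\log\log x$ if $\rho=\infty$. Then $f$ has the three properties in (\ref{eq:reg}). For each $i\ge i_0$, take $\lfloor2^i(f(4^i)-f(4^{i-1}))\rfloor$ atoms of mass $4^{-i}$. For large $i_0$ their total mass is below $1/2$, and we place the remainder on one more atom. The resulting $p$ has $V_p(4^i)=f(4^i)+O(1)$. Hence $V_p\sim f$, and (\ref{eq:reg}) holds.
\end{proof}

\end{document}
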